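# The Awake Complexity of Distributed MIS Is $(\log\log n)^{\Theta(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal Independent Set (MIS) is a basic symmetry breaking problem. In the sleeping model, a node pays only for the rounds in which it is awake. Dufoulon, Moses Jr., and Pandurangan [PODC 2023] computed an MIS with high probability using $O(\log\log n)$ awake rounds per node, and asked whether this is optimal. We strengthen their theorem in two ways.

First, we replace it by a guarantee that does not depend on the size of the network. We give a Monte Carlo CONGEST algorithm in which every node of every graph is awake for more than $k$ rounds with probability at most $2^{-2^{\Omega(k)}}$, for all $k$ above an absolute constant. The algorithm keeps their $O(\log\log n)$ worst-case awake complexity and their $O(\log^7 n\log\log n)$ round complexity.

Second, we show that their bound is optimal up to a polynomial. Every randomized MIS algorithm needs $\Omega((\log\log n/\log\log\log n)^{1/3})$ awake rounds, and every deterministic one needs $\Omega((\log n/\log\log n)^{1/3})$. These bounds hold on forests, with unbounded messages and unbounded running time. The same proof shows that no algorithm that is correct with high probability has a tail below $2^{-2^{O(k^3\log k)}}$ on all graphs.

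## 1 Introduction

### 1.1 Maximal Independent Set Problem

In the MIS problem, each node of an $n$-node graph outputs *in* or *out*. No two neighbors may both output *in*, and every node that outputs *out* must have a neighbor that outputs *in*.

The randomized round complexity of MIS is now known almost exactly. The algorithms of Luby [20] and of Alon, Babai, and Itai [1] take $O(\log n)$ rounds. Khoury and Schild [18] recently raised the lower bound of Kuhn, Moscibroda, and Wattenhofer [19] to $\Omega(\log n/\log\log n)$.

### 1.2 Awake Complexity

A battery-powered device saves energy by switching itself off between the rounds in which it is needed. Chatterjee, Gmyr, and Pandurangan [10] therefore studied the number of rounds that nodes spend awake while computing an MIS. Dufoulon, Moses Jr., and Pandurangan [11] showed that $O(\log\log n)$ awake rounds suffice, exponentially fewer than the number of rounds that must pass.

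Lower bounds for this measure are difficult. A node that wakes up twice can relay information along an arbitrarily long path, so the usual locality arguments do not apply (see the discussion in [12]).

### 1.3 Model and Complexity Measures

**Distributed Computing Model.** The network is an undirected graph with numbered ports, operating in synchronous rounds $0,1,2,\dots$. Nodes know a polynomial upper bound on $n$. In randomized algorithms, nodes are anonymous and have private random bits, as in [11]. In deterministic algorithms, they have distinct identifiers (IDs). Messages have $O(\log n)$ bits in CONGEST and any size in LOCAL. "With high probability" (w.h.p.) means with probability at least $1-1/n$.

**Sleeping Model.** An awake node sends messages, receives those sent to it in the same round, and chooses its next awake round. Messages sent to a sleeping node are lost. Let $A_v$ be the number of awake rounds of node $v$. The *awake complexity* is $\max_v A_v$. The *round complexity* counts all rounds.

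### 1.4 Our Contributions

We address the following question.

> *How reliably can a node solve MIS within $k$ awake rounds, and how far is $O(\log\log n)$ from optimal?*

1. **A size-independent upper bound (Theorem 5).** We give a CONGEST algorithm that outputs an MIS w.h.p., with awake complexity $O(\log\log n)$ and round complexity $O(\log^7n\log\log n)$. For every node $v$ and every $k$ above an absolute constant,
$$\Pr[A_v>k]\le 2^{-2^{\Omega(k)}}.$$
So for any fixed set $S$ of nodes, with probability $1-\delta$ all of $S$ is awake for $O(\log\log(4|S|/\delta))$ rounds, however large the network and its degrees are. The main theorem of [11] corresponds to $S=V$ and $\delta=1/n$.

2. **A polynomially matching lower bound (Theorem 10).** On $n$-node forests of maximum degree $\Delta$, randomized algorithms need awake complexity
$$\Omega\left(\min\left\{\frac{\log\Delta}{\log\log\Delta},\ \Big(\frac{\log\log n}{\log\log\log n}\Big)^{1/3}\right\}\right).$$
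This holds in LOCAL, for any round complexity, and for constant success probability. For deterministic algorithms, the second term becomes $(\log n/\log\log n)^{1/3}$.

Thus the randomized awake complexity of MIS is $(\log\log n)^{\Theta(1)}$ in both CONGEST and LOCAL. Among algorithms that are correct w.h.p., the best size-independent tail is $2^{-2^{k^{\Theta(1)}}}$ (Corollary 11). We do not determine the exact exponents. Our algorithm improves the guarantee for individual nodes, but not the worst-case or round bounds of [11].

## 2 Related Work and Comparison

**Prior Work in the Sleeping Model for MIS.** The recursive algorithm of [10] has $O(1)$ node-averaged and $O(\log n)$ worst-case awake complexity. In its analysis, the number of nodes that reach a recursion level decays geometrically. Ghaffari and Portmann [16] obtained the same bounds in $O(\log n)$ rounds. They later matched the $O(\log\log n)$ bound of [11] in $O(\log^2n)$ rounds, also with a constant average [17]. That algorithm is faster than ours, but comes with no comparable tail bound.

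For deterministic LOCAL algorithms, Barenboim and Maimon [6] proved an awake bound of $O(\log\Delta+\log^*n)$. Balliu, Fraigniaud, Olivetti, and Rabie [4] proved $O(\sqrt{\log n}\log^*n)$. By our lower bound, the dependence on $\Delta$ in the former is optimal up to a factor $\log\log\Delta$, and the latter is optimal up to a polynomial.

**Other Energy Lower Bounds.** Logarithmic bounds are known for global problems such as minimum spanning tree [2]. Dufoulon, Pandurangan, and Robinson [12] give polynomial CONGEST bounds for problems such as diameter and *maximum* independent set. MIS requires $\Omega(\log n)$ energy in radio networks [5], but that bound relies on the restrictions of radio communication.

**Origins of the Techniques.** Our algorithm combines the recursion of [10] with the small-component routine of [11]. Lemma 1 is in the spirit of Fischer and Noever [15], and its differential identity is the usual rate equation of random sequential adsorption [14].

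Playing winning strategies of adjacent nodes against each other is due to Marks [21]. Brandt et al. [7] brought this method to LOCAL using ID graphs [8]. Balliu, Brandt, Kuhn, and Olivetti [3] derived MIS round lower bounds from the hardness of coloring, by round elimination. Our passage from deterministic to randomized bounds follows Chang, Kopelowitz, and Pettie [9].

## 3 High-level Overview and Techniques

**Algorithm Tail-MIS.** Nodes draw ranks in $[0,1)$ and compute the greedy MIS by recursively splitting the range of ranks. The recursion tree is unbalanced, so that a node of rank about $2^{-s}$ reaches its scale after $O(\log s)$ splits. After $r$ further splits, its undecided component has more than $2^{r-1}$ nodes with probability at most $2^{-2^{r-1}}$. Smaller components can be recognized and solved in $O(r)$ awake rounds. Nodes attempt this for $r=2,4,8,\dots$.

**The lower bound game.** Fix an algorithm with $k$ awake rounds. Call the state of a node *safe* if control of either half of its ports suffices to keep it out of the MIS. We simulate the algorithm on a graph with no large independent set. When a neighbor of a safe node becomes unsafe, we replace it by an imaginary safe neighbor, called a *guard*.

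No node can stay safe to the end, since it and all its guards would output *out*. Once a node is unsafe, we use half of its ports to force it into the MIS. So every node ends in the MIS. Counting then yields an edge on which the simulation was faithful throughout, and this edge violates independence.

**Keeping the instance small.** Every imaginary message must be produced by an actual tree of small height. Information passes back and forth between a node and its guards, so we raise the permitted height in $O(k)$ *levels*, each adding $O(k)$.

Silence needs the same care, because a neighbor's absence in a given round can also carry information. We justify silence using *forecasts* of a node's later awake rounds. Hashing these rounds costs a factor $k^{O(k)}$ in the degree, whatever the running time. The resulting trees have degree $k^{O(k)}$ and height $O(k^2)$, which accounts for the exponent $1/3$.

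## 4 Preliminaries: Notation and Randomized Techniques

### 4.1 Notation

We write $[m]=\{1,\dots,m\}$, and logarithms are binary. For even $\Delta$, the two *halves* of $[\Delta]$ are $[\Delta/2]$ and its complement. The symbol $\bot$ denotes the absence of a message.

### 4.2 Sequential Randomized Greedy MIS

Give each node $u$ of a graph $G$ an independent uniform *rank* $x_u\in[0,1)$. The *greedy MIS* scans the nodes by increasing rank and takes every node that has no neighbor already taken. For $J=[t,t+w)\subseteq[0,1)$, let $G_J$ be the subgraph induced by the nodes that have rank in $J$ and no MIS neighbor of rank below $t$.

**Lemma 1.** *Let $t>0$ and $m\ge1$. Conditioned on $x_v\in J$, the probability that $v$ lies in a component of $G_J$ with more than $m$ nodes is at most $m!\,(w/t)^m$.*

*Proof.* For a node set $S$, let $q_S(\tau)$ be the probability that the greedy MIS of $G-S$ contains no neighbor of $S$ of rank below $\tau$.

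Consider a neighbor $u\notin S$ of $S$ and condition on $x_u=y$. Below rank $y$, the greedy processes on $G-S$ and $G-S-u$ coincide. So $u$ is the first neighbor of $S$ taken in $G-S$ with probability $q_{S\cup\{u\}}(y)$. Summing over these neighbors,
$$1-q_S(\tau)=\sum_u\int_0^\tau q_{S\cup\{u\}}(y)\,dy .$$

Let $f_j$ be the sum of $q_{\{u_0,\dots,u_j\}}$ over all sequences of distinct nodes in which $u_0=v$ and each later node is adjacent to an earlier one. The identity gives $f_j'=-f_{j+1}$, and $f_n=0$. Hence $f_0$ is a polynomial, and its Taylor expansion at $t$ gives
$$1=f_0(0)=\sum_{j\ge0}f_j(t)\,t^j/j!\,.$$
All terms are nonnegative, so $f_m(t)\le m!/t^m$.

If all ranks in $S$ are at least $t$, the processes on $G$ and $G-S$ coincide below $t$. So a set $S\ni v$ of $m+1$ nodes lies in $G_J$ with conditional probability $w^mq_S(t)$. A component of $v$ with more than $m$ nodes contains a sequence counted by $f_m$. The union bound gives probability at most $w^mf_m(t)$. ∎

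### 4.3 ID Graphs

The next lemma is a variant of Erdős's high-girth construction [13].

**Lemma 2.** *Let $1/\varepsilon\ge1$ and $\Gamma\ge3$ be integers, and let $\Delta=5120/\varepsilon^2$. There are a simple graph $H$ on $M\le\Delta^{O(\Gamma)}$ vertices with girth greater than $\Gamma$, an assignment of colors from $[\Delta]$ to its edges, and a spanning subgraph $K$, such that:*

1. *the coloring is proper on $K$;*
2. *every set of at least $M/(2\Delta)$ vertices contains an edge of $H$ of each color;*
3. *for each half of $[\Delta]$, every set of at least $\varepsilon M$ vertices contains an edge of $K$ whose color is in that half.*

*Proof.* Put $\lambda=257\Delta^3$ and $M_0=100\lambda^\Gamma$. Consider a random graph on $M_0$ vertices with edge probability $16/(\gamma^2M_0)$, where $\gamma\le1$. Its expected number of independent sets of size $s=\lceil\gamma M_0\rceil\ge2$ is at most $((e/\gamma)e^{-4/\gamma})^s\le e^{-3s}$.

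On one vertex set, draw independent graphs $R_1,\dots,R_\Delta$ with $\gamma=1/(4\Delta)$ and $K_1,K_2$ with $\gamma=\varepsilon/2$. In each case $s\ge\Delta$. So with probability above $1/2$, none of these graphs has an independent set of size $\lceil\gamma M_0\rceil$ for its own $\gamma$.

Let $d=64/\varepsilon^2$. Delete every vertex of degree above $20d$ in $K_1$ or $K_2$. Also delete one vertex from each cycle of length $2,\dots,\Gamma$ in the union multigraph. The edge probabilities sum to at most $\lambda/M_0$, so the expected number of deletions is at most
$$M_0/10+\sum_{i=2}^\Gamma\lambda^i\le0.12M_0.$$
By Markov's inequality, some outcome has the independence property and retains $M\ge M_0/2$ vertices.

Give the edges of $R_a$ color $a$. Color $K_1$ properly with one half of the colors and $K_2$ with the other, which is possible greedily because $\Delta/2=40d$. Let $K=K_1\cup K_2$, and let $H$ be the union of all these graphs. ∎

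## 5 Auxiliary Procedures

In Sections 5 and 6, $n$ stands for the known upper bound on the network size, taken to be at least a large constant. This affects only constants.

A *labeled distance tree* is a rooted spanning tree whose nodes know their parents and depths. We use two published procedures.

**Lemma 3** ([2]; [11, Sections 5.2 and 5.3]). *Suppose a connected graph has at most $m$ nodes with distinct IDs in $[I]$, where $m\ge2$ and $I$ are known. Using $O(\log I)$-bit messages:*

*(a) a labeled distance tree can be built deterministically in $O(\log m)$ awake rounds and $O(m\log m\log^4I)$ rounds;*

*(b) the greedy MIS for a fresh, uniformly random node order can be computed in $O(\log m+m\log m/\log I)$ awake rounds and $O(m\log m\log^4I+m^2\log m/\log I)$ rounds.*

We need a version that makes no promise about component sizes.

**Lemma 4.** *Let $2\le m=O(\log n)$, and suppose IDs are distinct and lie in $[n^4]$. There is a CONGEST procedure Try$(m)$ that can be run on any induced subgraph, with the following outcome. Each component with at most $m$ nodes computes its greedy MIS for a fresh uniformly random order, and all other nodes remain undecided. It takes $O(\log m)$ awake rounds and $O(m\log m\log^4n)$ rounds.*

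*Proof.* Run Lemma 3(a), stopping any node that would exceed its resource bounds. In a large component the resulting parents and depths may be meaningless, so we verify them.

A node claiming depth $0$ takes its ID as its label and sends it in round $1$ of the verification. A node claiming depth $d\in[m-1]$ listens in round $d$. If its claimed parent sends a label then, it adopts the label and sends it in round $d+1$. The labeled nodes now form disjoint trees with correct depths and distinct labels.

In one more round, all participants announce their label or its absence. By a convergecast and a broadcast scheduled by depth, each tree learns whether it has at most $m$ nodes and no participating neighbor outside itself. Exactly the components with at most $m$ nodes pass this test, and they run Lemma 3(b). The verification takes $O(1)$ awake rounds and $O(m)$ rounds. ∎

## 6 Randomized Greedy MIS with a Doubly Exponential Awake Tail

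**Description of Tail-MIS.** Let $R=\lceil\log(3\log n)\rceil+1$ and $\theta_b=2^{1-2^b}$. We define a binary tree of intervals with root $[0,\theta_0)=[0,1)$.

- For $b<R$, the interval $[0,\theta_b)$ splits into $[0,\theta_{b+1})$ and *block* $b$, which is $[\theta_{b+1},\theta_b)$. The interval $[0,\theta_R)$ is a leaf.
- Block $b$ consists of $2^b$ *scales* of the form $[2^{-s-1},2^{-s})$. A balanced tree of depth $b$ splits it into these scales.
- Each scale is halved recursively, $R$ times. An interval obtained after $r$ halvings is a *window of depth $r$*.

A depth is *tested* if it equals $R$ or is a power of two in $[2,R)$. Each node draws a rank and a uniform ID from $[n^4]$, starts undecided, and calls Solve$([0,1))$.

> **Solve$(J)$**, run by a set of undecided *participants* with ranks in $J$:
>
> 1. If $J$ is a window of tested depth $r$, run Try$(2^{r-1})$.
> 2. If $J$ is a leaf, undecided participants output *out*, and the call ends.
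> 3. Let $J^-$ and $J^+$ be the lower and upper children of $J$. Undecided participants with rank in $J^-$ run Solve$(J^-)$.
> 4. All participants wake up for one round. Those in the MIS announce this, and undecided participants who hear an announcement output *out*.
> 5. The remaining undecided participants run Solve$(J^+)$.

Every step has a fixed time slot, and nodes sleep through the slots in which they take no part. Only $O(\log n)$ bits of a rank are ever read.

**Analysis of Tail-MIS.**

**Theorem 5.** *Tail-MIS computes an MIS w.h.p. in CONGEST. It always has awake complexity $O(\log\log n)$ and round complexity $O(\log^7n\log\log n)$. There are absolute constants $c,k_0>0$ such that, for every graph, every node $v$, and every $k\ge k_0$,*
$$\Pr[A_v>k]\le2^{-2^{ck}}.$$

*Proof.* Expose ranks only as far as the algorithm reads them. When Solve$(J)$ begins, the ranks of its participants are independent and uniform in $J$. The ranks of nodes decided by Try are never read again. We may therefore couple the fresh orders in Try with the order of the ranks, without changing the distribution of the execution.

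A window $[t,t+w)$ of depth $r$ has $w/t\le2^{-r}$. Let $E_{v,r}$ be the event that, for the depth-$r$ window $J$ containing $x_v$, node $v$ lies in a component of $G_J$ with more than $2^{r-1}$ nodes. Lemma 1 with $m=2^{r-1}$ gives
$$\Pr[E_{v,r}]\le(m2^{-r})^m=2^{-2^{r-1}}.\tag{1}$$
Let $\mathcal B$ be the event that two IDs coincide, some rank is below $\theta_R$, or some $E_{v,R}$ occurs. Then $\Pr[\mathcal B]\le3/n^2\le1/n$.

*Correctness.* Assume $\mathcal B$ does not occur. We show by induction from the leaves that, if the participants of Solve$(J)$ form a union of components of $G_J$, they all obtain their status in the greedy MIS of $G$.

On $G_J$, that MIS is the union of the greedy MISs of the components. So Step 1 decides correctly and leaves a union $X$ of components. At a leaf, $X$ is empty. Otherwise, the nodes of $X$ with rank in $J^-$ form a union of components of $G_{J^-}$, and Step 3 decides them correctly.

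Every MIS neighbor of $X$ with rank in $J^-$ belongs to $X$. So Step 4 decides correctly and leaves exactly the nodes of $X$ that lie in $G_{J^+}$. They form a union of components of $G_{J^+}$, and Step 5 completes the induction.

*Round complexity.* There are $2^R-1=O(\log n)$ scales, each with $2^r$ windows of depth $r$. By Lemma 4, the total number of rounds is
$$O(\log n)\sum_{r\le R}2^r\cdot O(2^rr\log^4n)=O(\log^7n\log\log n).$$

*Awake complexity.* Let $b_v$ be the block containing $x_v$, with $b_v=R$ if $x_v<\theta_R$. Let $r_v$ be the largest depth of a window in which $v$ participates, or $0$ if there is none. Node $v$ takes part in at most $2b_v+r_v+2$ calls, and the tested depths up to $r_v$ sum to $O(r_v)$. Hence $A_v\le C\max\{b_v,r_v,1\}$ for an absolute constant $C$. In particular, $A_v\le CR=O(\log\log n)$ always.

For an integer $2\le j<R$, choose a tested depth $r\in(j/2,j]$. Outside $\mathcal B$, the inequality $r_v>j$ implies $E_{v,r}$. Also $\log n\ge2^{j-4}$. By (1),
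$$\Pr[A_v>Cj]\le\theta_j+\Pr[E_{v,r}]+\Pr[\mathcal B]\le2^{1-2^j}+2^{-2^{j/2-1}}+2^{-2^{j-4}}.$$
For $j\ge R$ this probability is zero. Taking $j=\lfloor k/C\rfloor$ proves the tail bound. ∎

## 7 MIS Requires $(\log\log n)^{\Omega(1)}$ Awake Rounds

Fix $k\ge1$, and define
$$\beta(\ell,j)=(2k+1)\ell+2j+1,\qquad D=\beta(2k+1,k),\qquad\varepsilon=\frac1{4\,(4k^3)^k(2k+2)^{k+1}}.$$
For $j\le k$ we have
$$\beta(\ell,j)+1\le\beta(\ell+1,0)\qquad\text{and}\qquad\beta(\ell,j)+2=\beta(\ell,j+1).\tag{2}$$
Take $\Delta,H,K,M$ from Lemma 2 with $\Gamma=2D+2$. Vertices joined in $H$ by an edge of color $a$ are *$a$-neighbors*.

An *$H$-tree* is a finite tree of diameter at most $\Gamma$ with the following structure.

- Every node is a leaf or an *inner* node of degree $\Delta$, and there is at least one inner node.
- The edges are properly colored by $[\Delta]$. Inner nodes use the colors as port numbers.
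- Inner nodes have IDs in $V(H)$. Inner nodes joined by an edge of color $a$ have $a$-neighbors as IDs.
- A leaf at port $a$ of the node with ID $z$ has ID $(z,a)$.

A path of inner nodes maps to a non-backtracking walk in $H$. By the girth bound, all IDs in an $H$-tree are distinct.

In Sections 7.1–7.3 we assume that a deterministic algorithm solves MIS on all $H$-trees with awake complexity at most $k$, and derive a contradiction. We pad it with silent awake rounds and define it arbitrarily on inputs that never occur. Then every node wakes up exactly $k$ times and produces an output, whatever it receives.

### 7.1 Histories and Branches

A *history* $h$ of length $|h|=j\le k$ consists of the ID of an inner node and $j$ entries. Entry $i$ *records*, for each port, the message (possibly $\bot$) received in the node's $i$th awake round. A history of length $k$ is *complete*, and determines an output.

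For $i\le\min\{j+1,k\}$, the history determines the $i$th awake round $t_i(h)$ and the messages sent in it. We say that $h$ *sends* these messages in these rounds, and sends $\bot$ in all other rounds. Put $\mathrm{last}(h)=t_j(h)$, or $-1$ if $j=0$. Put $\mathrm{next}(h)=t_{j+1}(h)$, or $\infty$ if $j=k$. Every extension of $h$ sends the same as $h$ through round $\mathrm{next}(h)$.

Two histories whose IDs are $a$-neighbors *agree on $a$ before round $\tau$* if every message that either records on port $a$ in a round $t<\tau$ is what the other sends on port $a$ in round $t$. For $\tau=\infty$ we simply say that they *agree on $a$*.

A *branch* at $(z,a)$ is one of the following:

- the leaf $(z,a)$, which has height $1$;
- an inner node whose ID $z'$ is an $a$-neighbor of $z$, together with a branch at $(z',b)$ for each $b\ne a$. Its height is one more than the largest height of these branches.

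Feed a branch a stream of messages on its free edge and let it run the algorithm. It then outputs a stream on that edge, and its output in a round depends only on earlier inputs.

Let $h$ have ID $z$. A branch at $(z,a)$ *explains* port $a$ of $h$ if, when fed what $h$ sends on $a$, it outputs the recorded message in each round $t_i(h)$ with $i\le|h|$. Let $\mathrm{cost}(h)$ be the least $C$ such that every port is explained by a branch of height at most $C$.

For incomplete $h$, a message is *$C$-affordable* at $(h,a)$ if some branch of height at most $C$ explains port $a$ and outputs this message in round $\mathrm{next}(h)$. The following facts are immediate.

- Histories of length $0$ have cost $1$, and passing to a prefix does not increase the cost.
- If $h$ is incomplete and $\mathrm{cost}(h)\le C$, every port has a $C$-affordable message.
- Appending $C$-affordable messages on all ports gives a history of cost at most $C$.

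**Lemma 6.**

*(a) Suppose $\tau=\mathrm{next}(h)\le\mathrm{next}(g)$ is finite, and $h,g$ agree on $a$ before $\tau$. Then the message that $g$ sends on $a$ in round $\tau$ is $(\mathrm{cost}(g)+1)$-affordable at $(h,a)$.*

*(b) Let $S\subseteq[\Delta]$. Let $h$ and $g_a$, for $a\in S$, be complete histories of cost at most $D$, where $g_a$ agrees with $h$ on $a$. Then, in the execution on some $H$-tree, one node has history $h$ and its neighbor at each port $a\in S$ has history $g_a$.*

*Proof.* For (a), form a branch whose root has the ID of $g$, and attach branches of height at most $\mathrm{cost}(g)$ that explain its ports other than $a$. Feed it what $h$ sends on $a$. We claim that the root wakes up and sends as $g$ does in every round $t\le\tau$.

Suppose this holds before round $t$. In each earlier awake round, the root received the messages recorded in $g$. On port $a$ this follows from agreement, and on the other ports from the choice of branches. So the root also behaves as $g$ does in round $t$, which proves the claim. By agreement, the branch explains port $a$ of $h$, and it outputs the required message in round $\tau$.

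For (b), join nodes with the given IDs in a star. Attach explaining branches of height at most $D$ to all their remaining ports. The diameter is at most $2D+2$, so this is an $H$-tree. The same induction on rounds shows that every node of the star follows its history. ∎

### 7.2 The Game and Guards

A *position* is a pair $(h,\ell)$ with an integer *level* $0\le\ell\le2k+1$ and $\mathrm{cost}(h)\le\beta(\ell,|h|)$.

For a half $P$ of the ports, the *$P$-game* is played by Forcer and Blocker. A move from $(h,\ell)$ with $|h|=j<k$ has two parts.

1. Forcer chooses a level $\ell'\ge\ell$ and a $\beta(\ell',j+1)$-affordable message on each port in $P$.
2. Blocker chooses a $\beta(\ell',j+1)$-affordable message on each other port.

The messages are appended to $h$, giving a position of level $\ell'$. Forcer wins if the complete history outputs *in*.

Both players always have a legal choice, and the game is finite, so one of them has a winning strategy. A position is *$P$-safe* if Blocker wins from it, and *safe* if it is $P$-safe for both halves. Raising the level preserves $P$-safety, since it only removes options from Forcer. Let $P(a)$ be the half containing $a$.

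Let $(h,2j)$ be a position with $|h|=j$. A *guard* for its port $a$ is a history $g$ such that:

- $(g,2j+1)$ is a $P(a)$-safe position;
- $g$ agrees with $h$ on $a$;
- $\mathrm{last}(g)<\mathrm{next}(h)\le\mathrm{next}(g)$.

If $j<k$, the *message of the guard* is what $g$ sends on $a$ in round $\mathrm{next}(h)$.

**Lemma 7.** *Let $(h,2j)$ be a position with $|h|=j$.*

*(a) Suppose $(g,\ell)$ is a $P(a)$-safe position with $\ell\le2j+1$, and $g$ agrees with $h$ on $a$. If $\mathrm{last}(h)\le\mathrm{next}(g)$ and $\mathrm{last}(g)<\mathrm{next}(h)$, then port $a$ of $h$ has a guard.*

*(b) If $j<k$, the message of a guard for port $a$ is $\beta(2j+2,0)$-affordable at $(h,a)$. Every position $(h',2j+2)$ that extends $h$ by one entry with this message on port $a$ again has a guard for port $a$.*

*Proof.* For (a), raise the level of $g$ to $2j+1$. While $\mathrm{next}(g)<\mathrm{next}(h)$, extend $g$ by one move of the $P(a)$-game, as follows.

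Forcer keeps the level. On port $a$ it plays what $h$ sends in round $\mathrm{next}(g)$, and on its other ports it plays any legal messages. By Lemma 6(a), with the roles exchanged, the message on $a$ is $(\beta(2j,j)+1)$-affordable. It is therefore legal by (2). Blocker replies so that the position stays $P(a)$-safe.

The new entry matches what $h$ sends. What $g$ sends changes only after the old value of $\mathrm{next}(g)$, and hence after $\mathrm{last}(h)$. So agreement is preserved, as are both inequalities. After at most $k$ moves, $g$ is a guard.

For (b), Lemma 6(a) shows that the message is $(\beta(2j+1,k)+1)$-affordable, and (2) gives the stated bound. The old guard satisfies the hypotheses of (a) for $h'$. ∎

### 7.3 The Joint Simulation

**Initialization.** Let $Z$ be the set of vertices of $H$ whose history of length $0$ is not safe at level $0$. Let $W$ consist of $Z$ and of all other vertices that have, for every color $a$, an $a$-neighbor outside $Z$.

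For a fixed $a$, the vertices outside $Z$ that have no such neighbor span no edge of color $a$. By Lemma 2 there are fewer than $M/(2\Delta)$ of them. Hence $|W|\ge M/2$.

The simulation has $k$ steps. After step $j$, each $v\in W$ holds a position $(h_v,\ell_v)$ with ID $v$ and $|h_v|=j$. Initially $\ell_v=0$. Steps count awake rounds, so different vertices may be at very different real times. We write $t_i(v)$ for $t_i(h_v)$, which never changes once it is defined.

A vertex is *passive* as long as all the positions it has held are safe. At its first unsafe position, it chooses a half $P_v$ for which that position is not $P_v$-safe, and it is *forcing* from then on. We maintain two invariants after step $j$.

- **(I1)** Every passive vertex has level $2j$ and a guard for every port.
- **(I2)** Every forcing vertex $v$ holds a position that is not $P_v$-safe.

For $j=0$ these follow from the definition of $W$ and Lemma 7(a). We now describe step $j+1$.

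**Forecasts.** Each vertex $v$ first computes at most two complete extensions of $h_v$, called its *forecasts*.

- A forcing vertex has one forecast. It repeatedly appends $(\beta(\ell_v,j)+1)$-affordable messages, and chooses $\bot$ whenever $\bot$ is among them.
- A passive vertex has one forecast for each half $P$. It plays the $P$-game from $(h_v,2j+1)$ to the end. Forcer keeps the level and chooses $\bot$ whenever this is legal. Blocker keeps the position $P$-safe.

The *forecast for port $a$* is the only forecast in the first case, and the one for $P(a)$ in the second. By (2), it has the following property in both cases.

- **(Q)** Each new entry records $\bot$ on port $a$ whenever $\bot$ is $(\beta(\ell_v,j)+1)$-affordable there.

Let $F_{j+1}(v)$ be the set of rounds $t_i(f)$ with $i>j+1$, over all forecasts $f$ of $v$. It has at most $2k$ elements.

**Live edges.** Vertices $u$ and $v$ *clash* in step $j+1$ if, possibly after exchanging their names, there is an $i\le j+1$ such that
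$$t_i(u)\in F_{j+1}(v)\qquad\text{or}\qquad t_i(u)=t_{i'}(v)\ \text{ for some } i'\le j+1,\ i'\ne i.$$
An edge $uv$ of $K[W]$ with color $a$ is *live* in step $j+1$ if all of the following hold at the start of the step:

- it was live in every earlier step;
- $u$ and $v$ do not clash in this step, and $\ell_u=\ell_v$;
- either both are passive, or both are forcing and $a\notin P_u\cup P_v$.

The *live message* for $u$ is what $h_v$ sends on $a$ in round $t_{j+1}(u)$. As there is no clash, it is the $(j+1)$st message of $v$ if $t_{j+1}(u)=t_{j+1}(v)$, and $\bot$ otherwise. Since $K$ is properly colored, each port has at most one live edge.

**Update.** Every vertex records the live message on each port that has a live edge. The rest of its new entry is chosen as follows.

- A passive vertex records the message of a guard on every other port, and moves to level $2j+2$.
- A forcing vertex $u$ takes its new level and its messages on $P_u$ from a winning move of Forcer. On the remaining ports it records arbitrary legal messages.

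**Lemma 8.** *The update produces positions and preserves (I1) and (I2).*

*Proof.* Let $uv$ be live in step $j+1$ and have color $a$. Put $\tau=\mathrm{next}(h_u)$ and $\ell=\ell_u=\ell_v$. Let $f$ be the forecast of $v$ for port $a$, and let $g$ be the prefix of $f$ formed by its entries in rounds before $\tau$. Then $\mathrm{last}(g)<\tau\le\mathrm{next}(g)$, and $g$ sends the same as $f$ through round $\tau$.

We claim that $g$ agrees with $h_u$ on $a$ and sends the live message in round $\tau$. Since there is no clash,
$$t_i(u)=t_{i'}(f)\ \text{ with } i\le j+1,\ i'\le k\quad\Longrightarrow\quad i=i'.\tag{3}$$
By (3), $f$ sends the live message in round $\tau$, and hence so does $g$.

For $i\le j$, the edge was live in step $i$. So the $i$th entries of $h_u$ and $h_v$ record each other's $i$th message if $t_i(u)=t_i(v)$, and $\bot$ otherwise. By (3), these are exactly the messages that $f$ and $h_u$ send in the rounds concerned.

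It remains to check the entries $i>j$ of $g$, which we do in increasing order. Such an entry belongs to a round $t<\tau$. By (3), $t$ is not an awake round of $h_u$, so $h_u$ sends $\bot$ in it. The prefix of $g$ of length $i-1$ agrees with $h_u$ on $a$ before $t$. By Lemma 6(a), $\bot$ is $(\mathrm{cost}(h_u)+1)$-affordable on port $a$ of this prefix. Since $\mathrm{cost}(h_u)\le\beta(\ell,j)$, property (Q) shows that entry $i$ records $\bot$. This proves the claim.

Suppose both endpoints are forcing. Then $\mathrm{cost}(g)\le\beta(\ell,j)+1$. By Lemma 6(a) and (2), the live message is $\beta(\ell,j+1)$-affordable at $(h_u,a)$. So the messages that a forcing vertex $u$ records outside $P_u$ form a legal reply of Blocker. As Forcer made a winning move, (I2) is preserved.

Suppose both endpoints are passive. Then $g$ is either a history that $v$ has held, which was safe at level $2|g|\le2j$, or a history from the forecast play. Either way, $(g,2j+1)$ is a $P(a)$-safe position, so $g$ is a guard for $h_u$. Thus a passive vertex records the message of a guard on *every* port. By Lemma 7(b), it obtains a position with guards for all ports. If this position is safe, (I1) holds. Otherwise the vertex becomes forcing, and (I2) holds. ∎

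**Proposition 9.** *No deterministic algorithm solves MIS on all $H$-trees with awake complexity at most $k$.*

*Proof.* Assume that one does, and run the simulation for $k$ steps.

Suppose a vertex is still passive at the end. Its complete history is safe, so it outputs *out*. Its guards are complete, because $\mathrm{next}=\infty$, and by their safety they also output *out*. Lemma 6(b) gives an $H$-tree in which a node and all its neighbors output *out*, which is impossible. So every vertex is forcing, and by (I2) every final history outputs *in*.

We now find an edge that is live in all steps. Give each round $t$ an independent random value $\varphi(t)$. It equals each $i\in[k]$ with probability $1/(4k^3)$, and equals $\infty$ otherwise. Say that $v$ *fits* $\varphi$ if $\varphi(t_i(v))=i$ for all $i\in[k]$, and $\varphi=\infty$ on all other rounds of $F_1(v)\cup\dots\cup F_k(v)$.

This union has at most $2k^2$ elements, so $v$ fits with probability at least $\frac12(4k^3)^{-k}$. Fix a $\varphi$ that at least this fraction of $W$ fits.

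If $v$ fits, then $\varphi>i$ on $F_i(v)$, because all rounds in $F_i(v)$ come after $t_i(v)$. If $u$ also fits, its first $i$ awake rounds have values $1,\dots,i$. They therefore avoid $F_i(v)$, and each can equal only the awake round of $v$ with the same index. So two fitting vertices never clash.

The *type* of a vertex consists of the step in $\{0,\dots,k\}$ after which it became forcing, its half $P_v$, and its levels after steps $1,\dots,k$. There are at most $(2k+2)^{k+1}$ types. Since $|W|\ge M/2$, at least $\varepsilon M$ fitting vertices share a type.

By Lemma 2, two of them are joined by an edge of $K$ whose color $a$ lies outside their common half. This edge is live in every step. The final histories of its endpoints record only live messages on $a$, and the endpoints do not clash in step $k$. So these histories agree on $a$. Lemma 6(b) now gives an $H$-tree in which two neighbors output *in*, a contradiction. ∎

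### 7.4 The Lower Bounds

**Theorem 10.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and $\Delta$. Consider $n$-node forests of maximum degree at most $\Delta$, with $n$ known and no limit on message size or round complexity.*

*(a) Every deterministic MIS algorithm with distinct IDs from $[n]$ has awake complexity at least*
$$c\min\left\{\frac{\log\Delta}{\log\log\Delta},\ \Big(\frac{\log n}{\log\log n}\Big)^{1/3}\right\}.$$

*(b) For every randomized algorithm there is such a forest on which, with probability at least $1-e^{-\sqrt n}$, it fails to output an MIS or has awake complexity at least*
$$c\min\left\{\frac{\log\Delta}{\log\log\Delta},\ \Big(\frac{\log\log n}{\log\log\log n}\Big)^{1/3}\right\}.$$

*Proof.* For parameter $k$, the $H$-trees have maximum degree $\Delta_k=2^{O(k\log(k+1))}$. Since $\Gamma=O(k^2)$, their IDs come from a set of size
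$$I_k=M(\Delta_k+1)=2^{O(k^3\log(k+1))}.$$
Each $H$-tree has at most $I_k$ nodes and is determined by its edge set on these IDs. So there are at most $Q_k=2^{I_k^2}$ of them.

For (a), take the largest $k$ with $\Delta_k\le\Delta$ and $I_k\le\sqrt n$. Pad each $H$-tree with isolated nodes to size $n$, and apply Proposition 9.

For (b), take the largest $k$ with $\Delta_k\le\Delta$ and $I_k\le\frac12\sqrt{\log n}$, so that $Q_k\le n^{1/4}$. Call an execution *bad* if it does not output an MIS or some node is awake more than $k$ times.

Assign an independent random string to each ID, and run the algorithm with these strings and size parameter $n$. Every assignment defines a deterministic algorithm, which by Proposition 9 has a bad execution on some $H$-tree. Hence some fixed $H$-tree $T$ has a bad execution with probability at least $1/Q_k$. The IDs in $T$ are distinct, so this execution is distributed exactly as that of the randomized algorithm.

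Take $\lfloor n/I_k\rfloor$ disjoint copies of $T$ and pad with isolated nodes. The copies run independently. The probability that none is bad is at most $(1-n^{-1/4})^{\lfloor n/I_k\rfloor}\le e^{-\sqrt n}$.

In both parts, the estimates for $\Delta_k$ and $I_k$ show that $k$ is at least of the stated order. ∎

**Corollary 11.** *For every randomized MIS algorithm that is correct w.h.p., every $k\ge2$, and all $n$ sufficiently large in terms of $k$, some node $v$ of some $n$-node forest has*
$$\Pr[A_v>k]\ge2^{-2^{O(k^3\log k)}}.$$

*Proof.* Let $n\ge2Q_k$, and pad the tree $T$ from the preceding proof to $n$ nodes. With probability at least $1/Q_k-1/n\ge1/(2Q_k)$, some node of $T$ is awake more than $k$ times. So one particular node is, with probability at least $1/(2Q_kI_k)$. ∎

**Identifiers and connectivity.** Distinct IDs from $[n^3]$ do not help a randomized algorithm with constant success probability. Anonymous nodes can draw such IDs with collision probability at most $1/n$.

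The asymptotic bounds of Theorem 10 also hold on trees, for deterministic and w.h.p. algorithms, if nodes know only a quadratic upper bound $n$ on the network size. Let each leaf of an $H$-tree act as the first node of a pendant path on $\lfloor\sqrt n\rfloor$ nodes, and simulate the rest of that path internally. The simulated trees have between $\sqrt n$ and $n$ nodes, and Proposition 9 applies to the simulating algorithm. In the randomized case, one of these trees has a bad execution with probability at least $n^{-1/4}$, which exceeds the permitted error.

## 8 Conclusion

We showed that a node can take part in computing an MIS with a doubly exponential tail on its awake time, independently of the size of the network. We also showed that this tail and the $O(\log\log n)$ bound of [11] are both optimal up to a polynomial in the number of awake rounds.

A natural next step is to find the exact exponents. Reducing the height of our trees from $O(k^2)$ to $O(k)$ would nearly match the deterministic algorithm of [4]. It would also be interesting to obtain our tail bound with the round complexity of [17], and to prove similar lower bounds for maximal matching and $(\Delta+1)$-coloring.
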